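\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\qed}{\hspace*{\fill}\rule{1ex}{1ex}}
\newcommand{\Rs}{R_{\mathrm{s}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\noindent\emph{Proof.} }

\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{remark}[definition]{Remark}

\title{Quantum Eavesdropping on Classically Universal Wiretap Codes,
and a Quadratic Law at Low Dummy Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\allowdisplaybreaks

\begin{document}
\maketitle

\begin{abstract}
We show that a wiretap code can attain the thresholds and the equivocation
rate of Hayashi and Matsumoto on every classical memoryless channel, and yet
be decoded by a quantum eavesdropper whose Holevo information is far below
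the dummy rate $R$. For a fixed input distribution, with no common message and
no artificial noise, the least Holevo information at which some such code
leaks at a positive rate is $\Theta(R^2\log(1/R))$ as $R\to0$. The lower
bound rests on a quantum version of Samorodnitsky's inequality that needs no
linearity. For the uniform binary input, codes that also attain their
information exponent remain secure up to Holevo information
$(1-o(1))R/\log(1/R)$. With suitable artificial noise, however, even all of
their exponents together do not prevent a complete break.
\end{abstract}

\section{Introduction}\label{sec1}
In the wiretap channel \cite{wyner,ck78}, Alice sends a secret message to Bob
while Eve listens through a second channel. Alice hides the message by mixing
it with random data, whose rate $R$ we call the dummy rate. She rarely knows
Eve's channel, so a code should be secure on many channels at once. Building
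on the codes of K\"orner and Sgarro \cite{ks80}, Hayashi and Matsumoto
\cite{hm11} obtained a single sequence of codes whose leakage decays
exponentially on every discrete memoryless channel, over given alphabets, with
mutual information below $R$. Above this threshold the leakage rate is at most
the excess over $R$. The exponents were studied further in \cite{hm16,btm}.

Alice is equally unlikely to know whether Eve's receiver is classical.
Universal private coding for classical-quantum channels was considered by
Datta and Hsieh \cite{dh10}. Matsuura, Hayashi and Hsieh \cite{mhh} pointed
out that the decomposition into conditional types used by Hayashi and
Matsumoto does not carry over to quantum outputs, and they built new codes
from expander graphs. A different gap between classical and quantum
universality, concerning reliability, appears in \cite{whmc}. Thus
\emph{some} universal codes resist a quantum Eve. As far as we know, nobody
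has asked whether \emph{every} universal code does. One might expect so,
since being optimal on all classical channels at once is a rigid requirement.
Randomness extractors are known to fail against quantum side information
\cite{gkkrw}, but those examples are not capacity-achieving codes for
memoryless channels with a fixed input alphabet.

In this paper we answer the question in the negative and determine the order
of the loss at low dummy rates. We do not treat common messages, and artificial
noise appears only in the last of the following results.
\begin{enumerate}
\item For any fixed input distribution and small $R$, there is a universal
code of small positive secret rate that Eve decodes from a qubit channel of
Holevo information $O(R^2\log(1/R))$. Below a constant multiple of
$R^2\log(1/R)$, the leakage of every universal code is $o(n)$, whatever the
dimension of Eve's system (Theorem \ref{th:main}). Here ``universal'' refers
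to the thresholds and the equivocation rate, with positive but unspecified
exponents.
\item For the uniform binary input, small $R$, and a secret rate $\Rs$
proportional to $R$, Holevo information $(1+o(1))\Rs$ can suffice to decode a
universal code (Theorem \ref{th:attack}). Eve would need $\Rs$ even if there
were no dummy randomness.
\item For the uniform binary input and small $R$, a code that attains the
actual information exponent of \cite{hm11} is secure up to Holevo information
$(1-o(1))R/\log(1/R)$, and up to $(1-o(1))R$ for pure states (Theorem
\ref{th:exp}).
\item For suitable artificial noise and rates, a code can attain the error
exponent, the information exponent and the equivocation rate of \cite{hm11},
and still be decoded by a quantum Eve who is below the threshold by an
arbitrarily large factor (Theorem \ref{th:noise}).
\end{enumerate}

Our attacks use the discovery of Bennett, Mor and Smolin \cite{bms} that a
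joint measurement reveals much more about a parity than separate measurements
do. The related failure of Mrs.\ Gerber's lemma under quantum side information
was studied by Hirche and Reeb \cite{hr}. We add the observation that this
advantage can be planted in a code without any classical loss of rate.

Our lower bound extends Samorodnitsky's comparison of noise with erasures
\cite{sam16,sam18}, see also \cite{pw}, to quantum outputs. For binary linear
codes and pure states, duality \cite{renes} turns such a comparison into one
between binary symmetric and erasure channels, where \cite{hss,sharp} give
better constants than ours. We need it for arbitrary codes, alphabets and
states. The simulation of noise from erasures \cite{ddf} is not available,
because two distinct pure states cannot be produced from an erasure channel
that ever erases.

The rest of the paper has three parts. Section \ref{sec2} collects known
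results, Section \ref{sec3} defines the quantum threshold and proves our
results, and Section \ref{sec4} lists what remains open.

\section{Preliminary}\label{sec2}
\subsection{Channels and codes}
Logarithms are natural, $h$ is the binary entropy, and $[a]_+=\max\{a,0\}$. We
fix a distribution $Q$ of full support on a finite set $\mathcal{X}$ with at
least two elements, and put
\[
\kappa=\min_x \frac{Q(x)}{1-Q(x)}\le1 .
\]
The \emph{uniform binary input} is the uniform $Q$ on $\{\pm1\}$, for which
$\kappa=1$. Norms of functions are taken with respect to $Q$ or $Q^n$.
Applying the Cauchy--Schwarz inequality away from a maximizer of $|g|$ gives
\begin{equation}\label{eq:kappa}
\|g\|_2^2\ge\kappa\|g\|_\infty^2\quad\text{whenever }\E_Q g=0 .
\end{equation}

A \emph{classical channel} is a stochastic matrix with any finite output
alphabet. A \emph{cq channel} maps each $x$ to a density matrix $W_x$ of any
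finite dimension. Both are used memorylessly. We write $I(Q,W)$ for the mutual
or Holevo information, and $W^n\circ P$ for the output under an input
distribution $P$ on $\mathcal{X}^n$.

An encoder assigns a distribution $P_s$ on $\mathcal{X}^n$ to each message
$s\in\mathcal{S}_n$. A sequence of codes has rate $\Rs$ if
$n^{-1}\log|\mathcal{S}_n|\to\Rs$. The \emph{leakage} $L_n(W)$ is the mutual
information between the uniform message $S_n$ and the output of $W^n$. For
every state $\tau$,
\begin{equation}\label{eq:radius}
L_n(W)\le \E_s D(W^n\circ P_s\|\tau).
\end{equation}

For $0\le u\le1$ let
$c(u)=\log2-h((1-\sqrt u)/2)=\sum_{k\ge1}u^k/(2k(2k-1))$. If $T$ is uniform on
$\{\pm1\}$ and $Z$ is classical, then
\begin{equation}\label{eq:c}
I(T;Z)=\E\,c(\E[T|Z]^2),\qquad u/2\le c(u)\le u\log2 .
\end{equation}

\subsection{Universally attainable exponents}
We state the theorem of Hayashi and Matsumoto without the common message. Our
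$R$ is their $R_{\mathrm p}-\Rs$.

\begin{theorem}\label{th:hm}\cite{hm11}
Fix $R,\Rs>0$, a distribution $Q_V$ on a finite set $\mathcal{V}$, a channel
$\Xi:\mathcal{V}\to\mathcal{X}$ (the artificial noise), and finite alphabets
for Bob and Eve. There is a sequence of codes of rate $\Rs$, whose encoder
draws $V^n$ according to the message and passes it through $\Xi^n$, with the
following properties. Write $\overline W=W\circ\Xi$. For every channel $W$ to
Bob, the maximum error probability attains the K\"orner--Sgarro exponent of
$\overline W$ at rate $R+\Rs$, which is positive when
$I(Q_V,\overline W)>R+\Rs$. For every channel $W$ to Eve,
\begin{align}
\limsup_n n^{-1}\log L_n(W)&\le-F_+(W),&
F_+(W)&=\sup_{0<\rho\le1}[\rho R-\phi(\rho)],\label{eq:Fp}\\
\limsup_n n^{-1}L_n(W)&\le[F_-(W)]_+,&
F_-(W)&=I(Q_V,\overline W)-R,\label{eq:Fm}
\end{align}
where $\phi(\rho)=\log\sum_z(\sum_vQ_V(v)\overline
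W(z|v)^{1/(1-\rho)})^{1-\rho}$, extended to $\rho=1$ by continuity.
\end{theorem}

Since $\phi(\rho)\ge\rho I(Q_V,\overline W)$, we have
$0\le F_+(W)\le[R-I(Q_V,\overline W)]_+$.

\subsection{Facts from quantum information theory}
For a positive definite state $\sigma$ and a Hermitian matrix $\delta$, put
\[
\|\delta\|_\sigma^2=\tr[\delta\sigma^{-1/2}\delta\sigma^{-1/2}],\qquad
\Gamma(\sigma,\delta)=\int_0^\infty
\tr[\delta(\sigma+t)^{-1}\delta(\sigma+t)^{-1}]\,dt .
\]
Besides textbook material \cite{ckbook,wilde}, we use the following.
\begin{itemize}
\item[(F1)] $D(\tau\|\sigma)\le\log\|\tau\|_\sigma^2$ for every state $\tau$
\cite{mdsft}.
\item[(F2)] $\Gamma(\sigma,\delta)$ is convex in $\sigma$ \cite{lieb}. It
equals $-\frac{d^2}{du^2}H(\sigma+u\delta)$ at $u=0$.
\item[(F3)] States of dimension $d$ with $\frac12\|\tau-\tau'\|_1=\epsilon$
satisfy $|H(\tau)-H(\tau')|\le\epsilon\log d+h(\epsilon)$ \cite{wilde}.
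\item[(F4)] For a random code with i.i.d.\ letters and rate below the Holevo
information of a cq channel, the expected average error probability decays
exponentially \cite{hay07}.
\end{itemize}

\subsection{Selecting one code for all channels}
The next proposition is a routine variant of the use of Markov's inequality in
\cite{hm11}.

\begin{proposition}\label{pr:sel}
Consider a random code of length $n$ with finitely many realizations. Let
$Y_j(s)\ge0$, $j=1,2,\ldots$, be functions of the code and the message, and let
$\bar Y_j$ be their means over both. For some realization, all but a fraction
$1/n$ of the messages satisfy $Y_j(s)\le n2^j\bar Y_j$ for all $j$.
\end{proposition}
\pf Ignore those $j$ with $\bar Y_j=0$. Choose a realization in which the
average over $s$ of $\sum_j2^{-j}Y_j(s)/\bar Y_j$ is at most one, and apply
Markov's inequality. \qed

We always discard the exceptional messages, which does not change the rate.
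There are countably many classical channels with rational entries, and they
control all the others in two ways.
\begin{itemize}
\item[(A1)] Given $W$ and a rational $\epsilon\in(0,1)$, choose a rational
channel $W'$ with $e^{-\epsilon}W\le W'\le e^{\epsilon}W$. Suppose that
$Y(s,W)$ is a nonnegative linear combination of the entries of $W^n$, such as
an error probability, and that the list $(Y_j)$ contains it for all rational
channels. Then $Y(s,W)\le n2^je^{2n\epsilon}\bar Y(W)$, where $j$ is the index
of $W'$. Hence $\max_sY(s,W)\le e^{o(n)}\bar Y(W)$ for every $W$.
\item[(A2)] Let $W''$ reveal its input, in a separate alphabet, with
probability $\epsilon$, and otherwise act as $W'$. It is rational, and $W$ is a
degraded version of it because $(1-\epsilon)W'\le W$. Moreover
$I(Q,W'')\to I(Q,W)$ as $\epsilon\to0$.
\end{itemize}

\section{Universal coding against quantum eavesdroppers}\label{sec3}
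\subsection{The quantum threshold}
Until Section \ref{sec:noise} there is no artificial noise, that is,
$\mathcal{V}=\mathcal{X}$, $Q_V=Q$, and $\Xi$ is the identity. The following
definition keeps the thresholds and the equivocation rate of Theorem
\ref{th:hm}, and requires them for all output alphabets at once.

\begin{definition}\label{def:univ}
Let $R,\Rs>0$ and $R+\Rs<H(Q)$. A sequence of codes is \emph{universal} for
$(Q,R,\Rs)$ if the following hold.
\begin{itemize}
\item[(U1)] Its rate is $\Rs$, and the expected type of the input $X^n$ tends
to $Q$.
\item[(U2)] For each finite $\mathcal{Y}$ there are decoders whose maximum
error probability decays exponentially on every
$W:\mathcal{X}\to\mathcal{Y}$ with $I(Q,W)>R+\Rs$.
\item[(U3)] Every classical $W$ satisfies
$\limsup_nL_n(W)/n\le[I(Q,W)-R]_+$, and $L_n(W)$ decays exponentially if
$I(Q,W)<R$.
\end{itemize}
The \emph{quantum threshold} $\theta_Q(R)$ is the infimum of $I(Q,W)$ over the
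cq channels $W$ such that $\limsup_nL_n(W)/n>0$ for some $\Rs$ and some
sequence of codes that is universal for $(Q,R,\Rs)$.
\end{definition}

If classical universality implied its quantum counterpart, $\theta_Q(R)$ would
be $R$. Put $\beta(t)=\frac12t^2\log(1+1/t)$ and $\beta(0)=0$. This function
is strictly increasing.

\begin{theorem}[Quadratic law]\label{th:main}
For $0<R<H(Q)$,
\begin{equation}\label{eq:lower}
\theta_Q(R)\ge\beta\Bigl(\frac{\kappa^2R}{2H(Q)-R}\Bigr).
\end{equation}
If in addition $\kappa^2\sqrt{p(1-p)}=R$ for some $p<1/2$, then
$\theta_Q(R)\le h(p)$. Consequently, as $R\to0$,
\[
\frac{\kappa^4}{8H(Q)^2}-o(1)\le\frac{\theta_Q(R)}{R^2\log(1/R)}
\le\frac{2}{\kappa^4}+o(1).
\]
\end{theorem}

For the uniform binary input the two constants are about $0.26$ and exactly
$2$. We prove the lower bound in Sections \ref{sec:ineq} and \ref{sec:lower},
and the upper bound in Section \ref{sec:attack}.

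\subsection{Comparison of a cq channel with an erasure channel}\label{sec:ineq}
For a cq channel $W$ and a real function $g$, put $W[g]=\sum_xQ(x)g(x)W_x$,
and define $W^n[\,\cdot\,]$ likewise with $Q^n$. Let $\sigma=W[1]$, and
restrict all matrices to its support. Define
\[
\eta(W)=\max\{\|W[g]\|_\sigma^2:\ \E_Qg=0,\ \E_Qg^2=1\}.
\]
For $0<\lambda<1$ and $A\subset\{1,\ldots,n\}$, put
$\pi_A=\lambda^{|A|}(1-\lambda)^{n-|A|}$, and let $P_A$ be the marginal of $P$
on the coordinates in $A$.

\begin{theorem}[Quantum version of \cite{sam16}]\label{th:ineq}
If $\eta(W)\le\kappa\lambda/(2-\lambda)$, then for every $n$ and every
distribution $P$ on $\mathcal{X}^n$,
\begin{equation}\label{eq:ineq}
D(W^n\circ P\|\sigma^{\otimes n})\le\sum_A\pi_AD(P_A\|Q^{|A|}).
\end{equation}
\end{theorem}
\pf The bound (F1) alone is too sensitive to rare inputs. We shall remove their
effect by one reweighting of $P$ that serves all the sets $A$. Put
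$q=2/(2-\lambda)$ and $\eta_0=\kappa(q-1)$, so that $\eta(W)\le\eta_0<1$. Let
$\mathsf Nf=\sqrt{\eta_0}\,f+(1-\sqrt{\eta_0})\E_Qf$.

\emph{Step 1.} We recall the hypercontractive inequality
\begin{equation}\label{eq:hc}
\|\mathsf Nf\|_2\le\|f\|_q\qquad(f\ge0\text{ on }\mathcal{X}).
\end{equation}
Write $f=1+g$ with $\E_Qg=0$, and let $a(t)=\|1+tg\|_q^2$. Then $a'(0)=0$, and
for $0\le t<1$ H\"older's inequality gives
\[
a''(t)\ge2(q-1)\|1+tg\|_q^{2-q}\,\E_Q[(1+tg)^{q-2}g^2]\ge2(q-1)\|g\|_q^2 .
\]
So $\|f\|_q^2\ge1+(q-1)\|g\|_q^2$, which is a special case of \cite{rx}. By
(\ref{eq:kappa}),
$\|g\|_q\ge\|g\|_1\ge\|g\|_2^2/\|g\|_\infty\ge\sqrt\kappa\|g\|_2$ when
$g\ne0$. Since $\|\mathsf Nf\|_2^2=1+\eta_0\|g\|_2^2$, we obtain
(\ref{eq:hc}).

\emph{Step 2.} We claim that arbitrary nonnegative functions $f_A$ on
$\mathcal{X}^n$ satisfy
\begin{equation}\label{eq:multi}
\Bigl\|\mathsf N^{\otimes n}\prod_Af_A^{\pi_A}\Bigr\|_2
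\le\prod_A\bigl\|\E_{Q^n}[f_A|X_A]\bigr\|_2^{\pi_A}.
\end{equation}
Let $\mathsf N_i$ apply $\mathsf N$ to coordinate $i$, and let $\mathsf M_i$
average over that coordinate. Let $\mathsf K$ be a positivity-preserving linear
operator on the other coordinates. We show that for $f,g\ge0$,
\begin{equation}\label{eq:step}
\|\mathsf N_i\mathsf K(f^\lambda g^{1-\lambda})\|_2
\le\|\mathsf Kf\|_2^\lambda\,\|\mathsf M_i\mathsf Kg\|_2^{1-\lambda}.
\end{equation}
Put $u=\mathsf Kf$ and $v=\mathsf Kg$. By H\"older's inequality,
$\mathsf K(f^\lambda g^{1-\lambda})\le u^\lambda v^{1-\lambda}$ pointwise. Fix
the other coordinates and take norms in coordinate $i$ only. Since
$1/q=\lambda/2+(1-\lambda)$, (\ref{eq:hc}) gives
\[
\|\mathsf N_i(u^\lambda v^{1-\lambda})\|_2\le\|u^\lambda v^{1-\lambda}\|_q
\le\|u\|_2^\lambda(\mathsf M_iv)^{1-\lambda}.
\]
Squaring, averaging over the other coordinates, and using H\"older's inequality
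once more proves (\ref{eq:step}).

Now apply (\ref{eq:step}) with $i=1$, $\mathsf K=\mathsf N_2\cdots\mathsf N_n$,
$f=\prod_{A\ni1}f_A^{\pi_A/\lambda}$ and
$g=\prod_{A\not\ni1}f_A^{\pi_A/(1-\lambda)}$. Split each resulting factor in
the same way at $i=2$, and so on. In the final factor that contains $f_A$, the
operator $\mathsf N_i$ has become the identity for $i\in A$ and $\mathsf M_i$
for $i\notin A$. This is (\ref{eq:multi}).

\emph{Step 3.} In the inner product of $\|\cdot\|_\sigma$, the matrix $W[1]$ is
a unit vector orthogonal to $W[g]$ whenever $\E_Qg=0$. Hence
$\|W[g]\|_\sigma^2\le\|\mathsf Ng\|_2^2$ for all real $g$. Tensor powers
preserve the order of positive semidefinite forms, so
\begin{equation}\label{eq:form}
\|W^n[g]\|_{\sigma^{\otimes n}}\le\|\mathsf N^{\otimes n}g\|_2
\end{equation}
for all real $g$ on $\mathcal{X}^n$.

By continuity we may assume $f=P/Q^n>0$. Put
\[
f_A=\frac{f}{\sqrt{\E_{Q^n}[f|X_A]}},\qquad
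\ell=\frac12\sum_A\pi_A\log\E_{Q^n}[f|X_A].
\]
Then $\prod_Af_A^{\pi_A}=fe^{-\ell}$, and every factor on the right of
(\ref{eq:multi}) equals one. By (\ref{eq:multi}) and (\ref{eq:form}), the
positive semidefinite matrix $\tau=W^n[fe^{-\ell}]$ satisfies
$\|\tau\|_{\sigma^{\otimes n}}\le1$. Note also that $2\E_P\ell$ is the right
side of (\ref{eq:ineq}).

\emph{Step 4.} Fix $n$ and $\epsilon>0$. Draw $k$ independent words from $P$,
and condition on the event that their values of $\ell$ have average at most
$\E_P\ell+\epsilon$. This event has probability $1-\epsilon_k\to1$. The output
$\tau_k$ of $W^{nk}$ under the conditioned distribution satisfies
\[
0\le\tau_k\le(1-\epsilon_k)^{-1}e^{k(\E_P\ell+\epsilon)}\tau^{\otimes k}.
\]
The norm in (F1) is monotone on positive semidefinite matrices and
multiplicative under tensor products. Therefore
\[
D(\tau_k\|\sigma^{\otimes nk})\le2k(\E_P\ell+\epsilon)+o(1).
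\]
On the other hand,
$\|\tau_k-(W^n\circ P)^{\otimes k}\|_1\le2\epsilon_k$, and
$\log\sigma^{\otimes nk}$ has operator norm $O(k)$. By (F3), the left side is
$kD(W^n\circ P\|\sigma^{\otimes n})+o(k)$. Divide by $k$, and let $k\to\infty$
and then $\epsilon\to0$. \qed

\subsection{Secrecy that every universal code retains}\label{sec:lower}
\begin{proposition}\label{pr:holevo}
Every cq channel satisfies $I(Q,W)\ge\beta(\kappa\eta(W))$.
\end{proposition}
\pf Assume $\eta(W)>0$, and rescale a maximizer $g$ in its definition so that
$\|g\|_\infty=1$. Put $\delta=W[g]$ and $t=\|\delta\|_\sigma^2$. By
(\ref{eq:kappa}), $t\ge\kappa\eta(W)$. The matrices $\sigma\pm\delta$ are the
outputs for the distributions $Q(1\pm g)$. Convexity of the relative entropy,
Taylor's formula and (F2) give
\[
I(Q,W)\ge\frac12\sum_\pm D(\sigma\pm\delta\|\sigma)
=\int_0^1\frac{1-u}{2}\sum_\pm\Gamma(\sigma\pm u\delta,\delta)\,du
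\ge\frac12\Gamma(\sigma,\delta).
\]
In an eigenbasis of $\sigma$, with eigenvalues $s_k$, put
$a_{kl}=|\delta_{kl}|^2/\sqrt{s_ks_l}$ and $\nu_{kl}=\frac12|\log(s_k/s_l)|$.
Then
\[
\sum a_{kl}=t,\qquad
\Gamma(\sigma,\delta)=\sum a_{kl}\frac{\nu_{kl}}{\sinh\nu_{kl}},\qquad
\sum a_{kl}\cosh\nu_{kl}=\tr[\delta\sigma^{-1}\delta]\le1 .
\]
The last inequality holds because $\sigma^{-1/2}\delta\sigma^{-1/2}$ is a
contraction. We have
$\nu\coth\nu\ge\nu+e^{-2\nu}\ge\log(2\cosh\nu)\ge\log(1+\cosh\nu)$. So
$\nu/\sinh\nu\ge b(\cosh\nu)$, where
$b(u)=u^{-1}\log(1+u)=\int_0^1(1+uy)^{-1}dy$ is convex and decreasing. Jensen's
inequality yields $\Gamma(\sigma,\delta)\ge t\,b(1/t)=2\beta(t)$. \qed

\medskip
\noindent\emph{Proof of (\ref{eq:lower}).}
Take a universal sequence of codes. Let $G(\lambda)=\sum_A\pi_AH(X_A)$ and
$G'(\lambda)=\sum_A\pi_AH(X_A|S_n)$. The erasure channel that reveals its input
with probability $\lambda$ has mutual information $\lambda H(Q)$ and leakage
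$G(\lambda)-G'(\lambda)$.

Set $\lambda=R/H(Q)$ and take $\mu$ with $(R+\Rs)/H(Q)<\mu<1$. By (U3),
$G(\lambda)-G'(\lambda)=o(n)$. By (U2) and Fano's inequality,
$G(\mu)-G'(\mu)\ge n\Rs-o(n)$. Since $G'(\mu)\ge G'(\lambda)$, and Shearer's
inequality gives $G(\lambda)\ge(\lambda/\mu)G(\mu)$, we get
\[
\frac{\mu-\lambda}{\lambda}\,G(\lambda)\ge G(\mu)-G(\lambda)\ge n\Rs-o(n).
\]
Letting $\mu$ decrease to $(R+\Rs)/H(Q)$ shows that $G(\lambda)\ge nR-o(n)$,
and hence $G'(\lambda)\ge nR-o(n)$. By (U1),
\[
\E_s\sum_A\pi_AD((P_s)_A\|Q^{|A|})
=\lambda\sum_{i=1}^n\E\log\frac1{Q(X_i)}-G'(\lambda)=o(n).
\]
If $I(Q,W)$ is at most the right side of (\ref{eq:lower}), Proposition
\ref{pr:holevo} gives $\eta(W)\le\kappa\lambda/(2-\lambda)$. Theorem
\ref{th:ineq} and (\ref{eq:radius}) then give $L_n(W)=o(n)$. \qed

\begin{remark}
This argument uses (U2) and (U3) for erasure channels only. It bounds the
leakage rate, and does not show that $L_n(W)$ itself tends to zero.
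\end{remark}

\subsection{Universal codes that Eve decodes}\label{sec:attack}
We place the message in a variable $T$ that depends on $w$ consecutive letters.
Classical channels below the threshold see so little of $T$ that a small part
$R'$ of the dummy rate protects it.

\begin{proposition}\label{pr:plant}
Let $0<R'\le R$, $\Rs>0$ and $R+\Rs<H(Q)$. Let $T$ be a finite random variable,
jointly distributed with $X^w\sim Q^w$, such that
\begin{equation}\label{eq:hidden}
I(T;Z^w)<wR'
\end{equation}
for the output $Z^w$ of every classical $W$ with $I(Q,W)\le R$. Let $B^w$ be
the output of a cq channel $W^*$, and suppose that $I(T;B^w)>w(R'+\Rs)$. Then
some universal sequence of codes for $(Q,R,\Rs)$ can be decoded from $W^*$ with
exponentially small maximum error probability.
\end{proposition}
\pf First we show that every classical $W$ satisfies
\begin{equation}\label{eq:allW}
I(T;Z^w)/w-R'<[I(Q,W)-R]_+ .
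\end{equation}
For $I(Q,W)\le R$ this is (\ref{eq:hidden}). Otherwise, erase the output at
random so that the mutual information falls to $R$, and call the result
$\tilde Z$. Then
\[
wI(Q,W)-I(T;Z^w)=I(X^w;Z^w|T)\ge I(X^w;\tilde Z^w|T)
=wR-I(T;\tilde Z^w)>w(R-R'),
\]
which is (\ref{eq:allW}).

Let $n=wm$, padding other lengths with fixed letters. Put
$|\mathcal{S}_n|=\lceil e^{n\Rs}\rceil$, $M_1=\lceil e^{nR'}\rceil$ and
$M_2=\lceil e^{n(R-R')}\rceil$. Draw words $t(s,a)$, $a\le M_1$, independently
from $P_T^m$. Given these, draw words $x(s,a,b)$, $b\le M_2$, independently
from $P_{X^w|T}^m(\cdot|t(s,a))$. Alice sends $x(s,a,b)$ with $(a,b)$ uniform.
Every codeword has the distribution $Q^n$.

\emph{Classical Eve.} We use the two-layer resolvability calculation of
\cite{cuff,wo}. Let $Q_Z=W\circ Q$, $D_s(W)=D(W^n\circ P_s\|Q_Z^n)$ and
$0<\rho\le1$. By Jensen's inequality, $e^{\rho D_s(W)}$ is at most the mean of
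$((W^n\circ P_s)(Z^n)/Q_Z^n(Z^n))^\rho$ given the code and $s$. Condition on
the transmitted pair $(T^m,X^n)$ and on $Z^n$, and move the average over the
other codewords inside the concave power. This gives
\[
\E\,e^{\rho D_s(W)}\le\E\Bigl(1+\frac{P^m_{Z^w|T}(Z^n|T^m)}{M_1Q_Z^n(Z^n)}
+\frac{W^n(Z^n|X^n)}{M_1M_2Q_Z^n(Z^n)}\Bigr)^{\rho}.
\]
Since $(1+x+y)^\rho\le1+x^\rho+y^\rho$,
\begin{equation}\label{eq:res}
\E[e^{\rho D_s(W)}-1]\le e^{n\rho(I_\rho(T;Z^w)/w-R')}
+e^{n\rho(I_\rho(X;Z)-R)},
\end{equation}
where $I_\rho(U;Z)=\rho^{-1}\log\E(P_{Z|U}(Z|U)/P_Z(Z))^\rho$ tends to $I(U;Z)$
as $\rho\to0$.

\emph{Bob.} He outputs the message of a codeword with the largest empirical
mutual information $\hat I$ with $Y^n$. Codewords of other messages are
independent of $(X^n,Y^n)$. By the method of types, his mean error probability
is at most
\[
\Pr[\hat I(X^n;Y^n)\le R+\Rs+\epsilon]
+8(n+1)^{|\mathcal{X}||\mathcal{Y}|}e^{-n\epsilon}.
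\]
This decays exponentially if $0<\epsilon<I(Q,W)-R-\Rs$.

\emph{Quantum Eve.} She decodes $(s,a)$ with a measurement that depends only on
the words $t(s,a)$. Averaged over the words $x(s,a,b)$, her state is the output
of the memoryless cq channel $T\to B^w$. By (F4), her mean error probability
decays exponentially.

Apply Proposition \ref{pr:sel} to the following list:
$e^{\rho D_s(W)}-1$ for rational $\rho$ and $W$, Bob's error probability for
rational $W$, Eve's error probability, and, for rational $\epsilon>0$, the
probability that the type of $X^n$ is $\epsilon$-far from $Q$. The last item
has an exponentially small mean and gives (U1). Eve's maximum error probability
decays exponentially, and (A1) gives (U2).

For rational $W$ and $\rho$, (\ref{eq:radius}) gives
$L_n(W)\le\rho^{-1}\log(1+n2^jy_n)$, where $y_n$ is the right side of
(\ref{eq:res}) and $j$ does not depend on $n$. Taking $\rho$ small and using
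(\ref{eq:allW}) proves (U3) for rational $W$. By (A2) and data processing, it
holds for all classical $W$. \qed

\medskip
Fix $g$ with $\E_Qg=0$ and $\|g\|_\infty=1$. For the uniform binary input take
$g(x)=x$. For a classical channel put $J(W)=\E[\E[g(X)|Z]^2]$. Applying
(\ref{eq:c}) to a sign with conditional mean $g(X)$ gives
\begin{equation}\label{eq:J}
J(W)\le2I(Q,W).
\end{equation}
Eve will use the qubit channel
\[
W^{(p)}_x=\begin{pmatrix}1-p&g(x)\sqrt{p(1-p)}\\
g(x)\sqrt{p(1-p)}&p\end{pmatrix},\qquad 0<p\le\frac12 .
\]
It satisfies $I(Q,W^{(p)})\le h(p)$. For the uniform binary input its states
are the pure states $\sqrt{1-p}\,|0\rangle+x\sqrt p\,|1\rangle$, and equality
holds.

The following is part of the parity measurement of \cite{bms}. For even $w$,
let $\bar e$ be the complement of $e\in\{0,1\}^w$, and consider the mutually
orthogonal projections
$\Pi_\pm=\frac12\sum_{|e|=w/2}(|e\rangle\langle e|\pm|e\rangle\langle\bar e|)$.
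Direct calculation gives
\begin{equation}\label{eq:bms}
\tr\Bigl[\Pi_\pm\bigotimes_{i=1}^wW^{(p)}_{x_i}\Bigr]
=\frac{\omega}{2}\Bigl(1\pm\prod_{i=1}^wg(x_i)\Bigr),\qquad
\omega=\binom{w}{w/2}(p(1-p))^{w/2}\ge\frac{(2\sqrt{p(1-p)})^w}{w+1}.
\end{equation}

\begin{theorem}\label{th:attack}
In each of the following cases, some universal sequence of codes for
$(Q,R,\Rs)$ can be decoded from $W^{(p)}$ with exponentially small maximum
error probability.
\begin{itemize}
\item[(a)] $0<R<\min\{H(Q),\kappa^2\sqrt{p(1-p)}\}$, and $\Rs>0$ is
sufficiently small.
\item[(b)] The input is uniform binary, $\alpha,\epsilon>0$ are fixed, $R$ is
sufficiently small, $\Rs=\alpha R$, and $h(p)=(1+\epsilon)\Rs$.
\end{itemize}
\end{theorem}
\pf We verify the assumptions of Proposition \ref{pr:plant}. Let $W$ be
classical with $I(Q,W)\le R$, and put $m_i=\E[g(X_i)|Z_i]$.

(a) Let $T$ be a sign with $\E[T|X^w]=\prod_ig(X_i)$. It is uniform, and
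$\E[T|Z^w]=\prod_im_i$. By (\ref{eq:c}) and (\ref{eq:J}),
$I(T;Z^w)\le(2R)^w\log2$.

Put $v=\E_Qg^2\ge\kappa$. Given $T=t$, the outcomes $\Pi_\pm$ have
probabilities $\frac\omega2(1\pm tv^w)$. Hence
\[
I(T;B^w)\ge\omega\,c(v^{2w})\ge\frac{(2\kappa^2\sqrt{p(1-p)})^w}{2(w+1)}.
\]
For large even $w$, both this bound and $wR$ exceed $(2R)^w\log2$. Choose $wR'$
slightly above $(2R)^w\log2$, and then choose $\Rs$ small.

(b) Let $T$ be the unordered pair $\{X^w,-X^w\}$, with
$w=\lceil1/(R\log(1/R))\rceil$. The ratio of the posterior to the prior of $T$
is $\sum_{|A|\text{ even}}\prod_{i\in A}m_ix_i$. By Jensen's inequality,
orthogonality and (\ref{eq:J}),
\[
I(T;Z^w)\le\log\sum_{k\text{ even}}\binom wkJ(W)^k\le\log\cosh(2wR)\le2w^2R^2 .
\]
So (\ref{eq:hidden}) holds with $R'=3wR^2=o(R)$.

Eve tests whether exactly one qubit is in the state $|1\rangle$. The test
succeeds with probability $wp(1-p)^{w-1}$ for every input, and leaves the pure
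state with amplitudes $x_i/\sqrt w$. This state is determined by $T$, and its
average is maximally mixed in dimension $w$. Thus
$I(T;B^w)/w\ge p(1-p)^{w-1}\log w$. As $R\to0$ we have $wp\to0$ and
$\log w\sim\log(1/R)\sim\log(1/p)$. So the bound is $(1-o(1))h(p)$, which
exceeds $R'+\Rs$ for small $R$. \qed

\medskip
Part (a) and the continuity of $h$ give the upper bound in Theorem
\ref{th:main}. There $p\sim R^2/\kappa^4$, so
$h(p)\sim2\kappa^{-4}R^2\log(1/R)$. This completes the proof of Theorem
\ref{th:main}.

\begin{remark}
For the uniform binary input, the order $R^2\log(1/R)$ is already reached with
$w=2$. For small $R$ take $p(1-p)=4R^2$, $R'=\frac32R^2$ and $\Rs=R^2$. Then
$I(T;Z^2)\le4R^2\log2<2R'$, while the outcome of (\ref{eq:bms}) carries
information $8R^2\log2>2(R'+\Rs)$. So Eve need only measure pairs of qubits and
process the outcomes classically.
\end{remark}

\subsection{Protection by the information exponent}
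Definition \ref{def:univ} asks only for positive exponents. The actual value of
$F_+$ gives much more, even if it is known for erasure channels alone.

\begin{theorem}\label{th:exp}
Take the uniform binary input, no artificial noise, and $0<R<\log2$. Suppose
that a sequence of codes satisfies (\ref{eq:Fp}) for all erasure channels. Let
$W$ be a cq channel with fidelity $\|\sqrt{W_{+1}}\sqrt{W_{-1}}\|_1=1-2p$. If
\begin{equation}\label{eq:fid}
h(p)+2p\log2<R,
\end{equation}
then $L_n(W)$ decays exponentially. For fixed $\epsilon>0$ and small $R$,
(\ref{eq:fid}) holds for every $W$ with $I(Q,W)\le(1-\epsilon)R/\log(1/R)$, and
for every pure-state $W$ with $I(Q,W)\le(1-\epsilon)R$.
\end{theorem}
\pf Choose $p'\in(p,1/2)$ that also satisfies (\ref{eq:fid}), and put
$k=\lfloor np'\rfloor$. Let $\iota_j$ be the average of $I(S_n;X_A)$ over
$|A|=j$, which is nondecreasing in $j$. The erasure channel that reveals with
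probability $\lambda=p'/(1-p')$ has $\phi(1)=\log(1+\lambda)$. So (\ref{eq:Fp})
gives
\[
\binom n{2k}\lambda^{2k}(1-\lambda)^{n-2k}\,\iota_{2k}
\le(1+\lambda)^ne^{-nR+o(n)}.
\]
By Stirling's formula, the coefficient of $\iota_{2k}$ is
$(1+\lambda)^n2^{-2k}e^{o(n)}$. Hence $\iota_{2k}\le2^{2k}e^{-nR+o(n)}$.

The case $p=0$ is trivial. Otherwise, by Uhlmann's theorem and data processing,
we may assume $W=W^{(p)}$. Let $\tau_s$ be Eve's state given $s$, and let
$\bar\tau=\E_s\tau_s$. Identify $e\in\{0,1\}^n$ with a set, and put
$\mu(e)=p^{|e|}(1-p)^{n-|e|}$. The $(e,e')$ entry of $\tau_s-\bar\tau$ is
$\sqrt{\mu(e)\mu(e')}\,\Delta_s(e\triangle e')$, where
\[
\Delta_s(A)=\E\Bigl[\prod_{i\in A}X_i\Bigm|S_n=s\Bigr]-\E\prod_{i\in A}X_i .
\]
Pinsker's inequality gives $\E_s\Delta_s(A)^2\le2I(S_n;X_A)$.

Let $\Pi$ project onto the span of the $|e\rangle$ with $|e|\le k$. Since $\mu$
is permutation invariant, the mean squared Hilbert--Schmidt norm of
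$\Pi(\tau_s-\bar\tau)\Pi$ is at most $2\iota_{2k}$. The rank of $\Pi$ is at
most $e^{nh(p')}$, so
\[
\E_s\|\Pi(\tau_s-\bar\tau)\Pi\|_1\le\sqrt{2e^{nh(p')}\iota_{2k}},
\]
which decays exponentially. So does $\tr[\tau_s(1-\Pi)]=\mu(|e|>k)$. By the
gentle measurement lemma $\E_s\|\tau_s-\bar\tau\|_1$ decays exponentially, and
by (F3) so does $L_n(W)=\E_s[H(\bar\tau)-H(\tau_s)]$.

For the last assertion, pure states have $I(Q,W)=h(p)$, and $p=o(h(p))$ as
$p\to0$. For general $W$ it suffices to show $p\le I(Q,W)$. Let $\cos a_x$ be
the fidelity of $W_x$ and $\sigma$. The triangle inequality for these angles
gives $2\cos a_{+1}\cos a_{-1}\le1+\cos(a_{+1}+a_{-1})\le2-2p$. Since
$D(W_x\|\sigma)\ge-2\log\cos a_x$, we obtain $I(Q,W)\ge-\log(1-p)\ge p$. \qed

\subsection{Artificial noise}\label{sec:noise}
With artificial noise, the threshold in Theorem \ref{th:hm} applies to
$I(Q_V,W\circ\Xi)$. Now Alice can plant a second copy of the message in the
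parities of her signal without lowering any of the exponents. Let
$\mathcal{V}=\mathcal{X}=\{\pm1\}$, let $Q_V$ and $Q$ be uniform, and let
$\Xi(x|v)=(1+\xi xv)/2$.

\begin{theorem}\label{th:noise}
For every $\epsilon>0$ there are $\xi$, $p$ and $R=\Rs>0$ such that
$I(Q_V,W^{(p)}\circ\Xi)\le\epsilon R$ and the following holds. For any finite
alphabets of Bob and Eve, some sequence of codes of rate $\Rs$ attains the error
exponent of Theorem \ref{th:hm} and satisfies (\ref{eq:Fp}) and (\ref{eq:Fm})
on all classical channels over these alphabets, but can be decoded from
$W^{(p)}$ with exponentially small maximum error probability.
\end{theorem}
\pf \emph{Parameters.} For $0<r<1/8$, let $p<1/2$ solve $p(1-p)=16r^2$, and put
$R=\Rs=r\xi^2$. The states of $W^{(p)}\circ\Xi$ have determinant
$p(1-p)(1-\xi^2)$, and their average has eigenvalues $p$ and $1-p$. Hence
\[
\lim_{\xi\to0}\frac{I(Q_V,W^{(p)}\circ\Xi)}{R}
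=\frac{16r}{1-2p}\log\frac{1-p}{p}.
\]
Fix $r$ so small that this limit is below $\epsilon$. By (\ref{eq:bms}),
$\omega\ge(8r)^w/(w+1)$, so we can fix an even $w$ and a number $a$ with
$(6r)^w<a<\omega\log2$. Finally fix $0<\xi\le r$ so small that
$I(Q_V,W^{(p)}\circ\Xi)\le\epsilon R$ and
\begin{equation}\label{eq:par}
a-(6r)^w>2wR,\qquad a+w\Rs<\omega\log2 .
\end{equation}

\emph{The code.} Start from the code of Theorem \ref{th:hm}, and write $P_s$
for the joint law of $V^n$, $X^n$ and the channel output given $s$. Let
$m=\lfloor n/w\rfloor$, and let $T^m$ list the products of the letters of $X^n$
over $m$ disjoint blocks of length $w$. Put $K=\lceil2^me^{-ma}\rceil$. By
(\ref{eq:par}), we may regard $\mathcal{S}_n$ as a subset of $\{1,\ldots,K\}$
for large $n$. Let $f:\{\pm1\}^m\to\{1,\ldots,K\}$ be a uniformly random
function.

The new encoder draws $X^n$ from $P_s$ conditioned on $f(T^m)=s$, and Bob keeps
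his decoder. We work with the unnormalized measure
$\tilde P_s=K\,1\{f(T^m)=s\}P_s$, whose mean over $f$ is $P_s$.

\emph{Classical Eve.} Suppose that $J(W)\le5r$. The number $1-J(W)$ is the
least mean square error in estimating a uniform $X$ from $Z$. Since
$\Xi(x|v)\ge(1-\xi)/2$, the least error given $V=v$ is at least
$(1-\xi)(1-J(W))$. Therefore $\E[\E[X|V,Z]^2|V=v]\le J(W)+\xi\le6r$.

Given $V^n$ the pairs $(X_i,Z_i)$ are independent, so
\[
\E\sum_tP_s(t|V^n,Z^n)^2\le2^{-m}(1+(6r)^w)^m .
\]
The ratio $\tilde P_s(v,z)/P_s(v,z)=K\sum_tP_s(t|v,z)1\{f(t)=s\}$ has mean one
and variance at most $K\sum_tP_s(t|v,z)^2$. Let $d_s(W)$ be the $\ell_1$
distance between the $Z^n$-marginals of $\tilde P_s$ and $P_s$. By the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:ds}
\E_f\,d_s(W)\le\sqrt2\,e^{-m(a-(6r)^w)/2}.
\end{equation}

\emph{Quantum Eve.} By (\ref{eq:bms}), she learns each parity independently
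with probability $\omega$. She looks for a unique $t$ that agrees with the known
parities and has $f(t)\in\mathcal{S}_n$, and outputs $f(t)$. Take
$\omega'<\omega$ with $a+w\Rs<\omega'\log2$. The values of $f$ are independent,
so the mean $\tilde P_s$-measure of her error event is at most
\[
\Pr[\mathrm{Binomial}(m,\omega)<m\omega']+2^{m(1-\omega')}|\mathcal{S}_n|/K,
\]
which decays exponentially.

\emph{Selection.} Apply Proposition \ref{pr:sel} to $d_s(W)$ for rational $W$
with $J(W)\le5r$, and to the $\tilde P_s$-measures of Eve's error event and of
Bob's error events for rational channels. The total mass of $\tilde P_s$ is
within $d_s(W)$ of one, so it tends to one uniformly in the retained $s$. For
large $n$, normalization therefore at most doubles each of these quantities.
Thus Eve decodes, and by (A1) Bob's error exponent does not decrease on any
channel.

It remains to check (\ref{eq:Fp}) and (\ref{eq:Fm}). Suppose first that
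$J(W)>4r$. Since $\E[V|Z]=\xi\E[X|Z]$, (\ref{eq:c}) gives
$I(Q_V,W\circ\Xi)\ge\xi^2J(W)/2>R+\Rs$. Then $F_+(W)=0$ and $F_-(W)>\Rs$, and
both bounds follow from $L_n(W)\le\log|\mathcal{S}_n|$.

Suppose now that $J(W)\le4r$. The channels $W''$ of (A2) satisfy
$J(W'')\to J(W)$, so $W$ is a degraded version of a rational channel with
$J\le5r$. By (\ref{eq:par}) and (\ref{eq:ds}), Eve's distribution for each
message has moved by an amount that decays with exponent greater than $R$. By
(F3), the same is true of the leakage. By (\ref{eq:radius}), discarding a
fraction $1/n$ of the messages multiplies the leakage of the original code by at
most $n/(n-1)$. Since $F_+(W)\le R$, both bounds are preserved. \qed

\begin{remark}
The codes of Theorems \ref{th:attack} and \ref{th:noise} are designed to fail.
We do not claim that a typical code from the ensemble of \cite{hm11} is
insecure. The theorems show that the classical guarantees do not imply their
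quantum counterparts. A proof of quantum security up to the threshold must in
general use more about the code, as \cite{mhh} does.
\end{remark}

\section{Conclusion}\label{sec4}
Without common message or artificial noise, universality over all classical
channels at a small dummy rate $R$ guarantees zero leakage rate against a
quantum Eve up to Holevo information of order $R^2\log(1/R)$, and no further.
For the uniform binary input, the information exponent of \cite{hm11} raises
this guarantee to at least order $R/\log(1/R)$. With artificial noise, the
exponents need not secure any fixed fraction of the threshold.

We have not determined the constant in Theorem \ref{th:main}. For the uniform
binary input our two bounds differ by a factor of about $7.7$. We also do not
know whether $\theta_Q(R)<R$ for $R$ close to $H(Q)$, or whether Theorem
\ref{th:exp} extends to all cq channels with $I(Q,W)<R$.

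\begin{thebibliography}{99}
\bibitem{wyner} A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech.
J.}, vol.~54, 1975.
\bibitem{ck78} I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with
confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, 1978.
\bibitem{ks80} J.~K\"orner and A.~Sgarro, ``Universally attainable error
exponents for broadcast channels with degraded message sets,'' \emph{IEEE Trans.
Inf. Theory}, vol.~26, 1980.
\bibitem{hm11} M.~Hayashi and R.~Matsumoto, ``Universally attainable error and
information exponents, and equivocation rate for the broadcast channels with
confidential messages,'' arXiv:1104.4285.
\bibitem{hm16} M.~Hayashi and R.~Matsumoto, ``Secure multiplex coding with
dependent and non-uniform multiple messages,'' arXiv:1202.1332.
\bibitem{btm} M.~Bastani Parizi, E.~Telatar, and N.~Merhav, ``Exact random
coding secrecy exponents for the wiretap channel,'' arXiv:1601.04276.
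\bibitem{dh10} N.~Datta and M.-H. Hsieh, ``Universal coding for transmission of
private information,'' arXiv:1007.2629.
\bibitem{mhh} T.~Matsuura, M.~Hayashi, and M.-H. Hsieh, ``Universal
classical-quantum channel resolvability and private channel coding,''
arXiv:2510.02883.
\bibitem{whmc} K.~Watanabe, M.~Hayashi, T.~Matsuura, and H.-C. Cheng,
``Universality sacrifices reliability in classical-quantum channel coding,''
arXiv:2610.01941.
\bibitem{gkkrw} D.~Gavinsky, J.~Kempe, I.~Kerenidis, R.~Raz, and R.~de Wolf,
``Exponential separation for one-way quantum communication complexity, with
applications to cryptography,'' \emph{SIAM J. Comput.}, vol.~38, 2008.
\bibitem{bms} C.~H. Bennett, T.~Mor, and J.~A. Smolin, ``The parity bit in
quantum cryptography,'' arXiv:quant-ph/9604040.
\bibitem{hr} C.~Hirche and D.~Reeb, ``Bounds on information combining with
quantum side information,'' arXiv:1706.09752.
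\bibitem{sam16} A.~Samorodnitsky, ``On the entropy of a noisy function,''
\emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{sam18} A.~Samorodnitsky, ``An upper bound on $\ell_q$ norms of noisy
functions,'' arXiv:1809.09696.
\bibitem{pw} Y.~Polyanskiy and Y.~Wu, ``Strong data-processing inequalities for
channels and Bayesian networks,'' in \emph{Convexity and Concentration}.
Springer, 2017.
\bibitem{renes} J.~M. Renes, ``Duality of channels and codes,'' \emph{IEEE
Trans. Inf. Theory}, vol.~64, 2018.
\bibitem{hss} J.~H\k{a}z\l{}a, A.~Samorodnitsky, and O.~Sberlo, ``On codes
decoding a constant fraction of errors on the BSC,'' in \emph{Proc. STOC}, 2021.
\bibitem{sharp} ``A sharp Bhattacharyya entropy inequality for binary linear
codes,'' arXiv:2612.21208.
\bibitem{ddf} A.~Duc, S.~Dziembowski, and S.~Faust, ``Unifying leakage models:
From probing attacks to noisy leakage,'' in \emph{Proc. EUROCRYPT}, 2014.
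\bibitem{ckbook} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding
Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge Univ. Press, 2011.
\bibitem{wilde} M.~M. Wilde, \emph{Quantum Information Theory}, 2nd ed.
Cambridge Univ. Press, 2017.
\bibitem{mdsft} M.~M\"uller-Lennert, F.~Dupuis, O.~Szehr, S.~Fehr, and
M.~Tomamichel, ``On quantum R\'enyi entropies: A new generalization and some
properties,'' \emph{J. Math. Phys.}, vol.~54, 2013.
\bibitem{lieb} E.~H. Lieb, ``Convex trace functions and the
Wigner--Yanase--Dyson conjecture,'' \emph{Adv. Math.}, vol.~11, 1973.
\bibitem{hay07} M.~Hayashi, ``Error exponent in asymmetric quantum hypothesis
testing and its application to classical-quantum channel coding,'' \emph{Phys.
Rev. A}, vol.~76, 2007.
\bibitem{rx} \'E.~Ricard and Q.~Xu, ``A noncommutative martingale convexity
inequality,'' \emph{Ann. Probab.}, vol.~44, 2016.
\bibitem{cuff} P.~Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans.
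Inf. Theory}, vol.~59, 2013.
\bibitem{wo} S.~Watanabe and Y.~Oohama, ``The optimal use of rate-limited
randomness in broadcast channels with confidential messages,'' \emph{IEEE Trans.
Inf. Theory}, vol.~61, 2015.
\end{thebibliography}

\end{document}
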